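# ON THE SPLITTING OF NONLINEAR EQUATIONS INTO A SMOOTH AND A NONDIFFERENTIABLE TERM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $F$ and $G$ map a closed ball $\bar U(0,R)$ of a real Hilbert space $X$ into $X$, with $F$ Fréchet differentiable. A standard way of solving

$$H(x):=F(x)+G(x)=0 \tag{1}$$

is the Newton-like iteration

$$x_{m+1}=x_m-A(x_m)^{-1}H(x_m),\qquad x_0=0, \tag{2}$$

in which bounded linear operators $A(x)$ stand in for $F'(x)$. We normalize the equation so that $A(0)=I$, and require that for all $x,y\in\bar U(0,R)$

$$\|A(x)-I\|\le L\|x\|+b, \tag{3}$$

$$\|F'(y)-A(x)\|\le L\|y-x\|+c \tag{4}$$

and

$$\|G(x)-G(y)\|\le k\|x-y\|. \tag{5}$$

These are the hypotheses of Chen and Yamamoto [4] and of Argyros [1, Section 2], taken with linear majorants and imposed on all pairs of points. We put $\kappa=c+k$.

The choice $A=F'$ goes back to Zincenko [15]. It was analyzed by Zabrejko and Nguen [14] under a Lipschitz condition on $F'$. General operators $A$ were treated by Rheinboldt [10] and in [4], [1], and the conditions were later weakened in [2], [3]. All these theorems take $F$ and $G$ as given. The equation, however, determines only their sum.

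Call any representation $H=\tilde F+\tilde G$ with $\tilde F$ differentiable a *splitting* of $H$. The majorants of [1] and [4] depend on $c$ and $k$ only through $\kappa$, which suggests the following question. *Can the constant $c$ be moved into the nondifferentiable term?* That is, do (3)–(5) provide a splitting with $\operatorname{Lip}\tilde F'$ of order $L$ and $\operatorname{Lip}\tilde G$ of order $\kappa$? If so, conditions (3)–(5) would amount to Zincenko's conditions for a better chosen $F$.

We show that the answer depends on the dimension.

(a) For a scalar equation, $c$ can be moved at no cost.

(b) In Euclidean $\mathbb R^n$, a splitting with $\operatorname{Lip}\tilde G\le\lambda\kappa$, where $\lambda\ge3$, increases $L$ by a factor whose exact worst-case order is $1+\sqrt n/\lambda$.

(c) In $\ell_2$ there are $C^\infty$ operators, with $L$ fixed and $\kappa$ as small as we please, for which no splitting has $\tilde F'$ uniformly continuous and $\operatorname{Lip}\tilde G\le1/5$.

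The positive results adapt known devices, namely McShane's formula [6] and averaging over balls (see [13] for the factor $\sqrt n$ in the latter). The main work lies in the lower bounds. The smoothing theorems of Lasry and Lions [5] and Tsar'kov [11] measure the remainder in the uniform norm, whereas (2) requires the Lipschitz seminorm. The closest negative result known to us is due to Naor [8], who found a Lipschitz map from a net of a Banach space into another Banach space with no uniformly continuous extension. Here the obstruction has to be the derivative of a square Euclidean system, and we determine its size in every dimension.

As an application, we take equations that satisfy the Kantorovich condition with a fixed margin, so that (2) has a guaranteed convergence ratio of order $\kappa$. The best ratio that the Zabrejko–Nguen theorem guarantees, over all splittings, has worst-case order $\min\{1,\sqrt n\,\kappa\}$.

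## 2. Splitting Results

The space $\mathbb R^n$ carries the Euclidean norm, and $|y|_p$ denotes the $\ell_p$ norm. The letter $C$ denotes absolute constants that may change from line to line. For an operator-valued function $T$ on $\bar U(0,1)$ we write

$$\omega_T(t)=\sup\{\|T(x)-T(y)\|:\ \|x-y\|\le t\}.$$

We begin with scalar equations.

**Proposition 1.** *Suppose that $X=\mathbb R$ and that* (4), (5) *hold. Then $H$ has a splitting with $\tilde F'(0)=1$, $\operatorname{Lip}\tilde F'\le L$ and $\operatorname{Lip}\tilde G\le\kappa$.*

*Proof.* The function

$$\varphi(x)=\min\Big\{1+L|x|,\ \inf_y\big(F'(y)+c+L|x-y|\big)\Big\}$$

is $L$-Lipschitz, and $\varphi\le F'+c$. By (4), the infimum is at least $A(x)$, so $\varphi(0)=1$. Again by (4), both $A(x)$ and $1+L|x|$ are at least $F'(x)-c$. Hence $|\varphi-F'|\le c$, and we may take for $\tilde F$ a primitive of $\varphi$. ∎

**Theorem 1.** *Suppose that $X=\mathbb R^n$ and that* (4), (5) *hold. Then for every $\rho>0$ there is a splitting of $H$ on $\bar U(0,R)$ with*

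$$\operatorname{Lip}\tilde G\le2\kappa+2L\rho,\qquad \operatorname{Lip}\tilde F'\le L+\frac{\sqrt n\,\kappa}{\rho},\qquad \|\tilde F'(0)-I\|\le\kappa+L\rho. \tag{6}$$

*Proof.* The operator $H$ is Lipschitz, hence differentiable almost everywhere. Wherever the derivatives exist, (4) and (5) give

$$\|H'(y)-I\|\le\kappa+L\|y\|,\qquad \|H'(x)-H'(y)\|\le2\kappa+L\|x-y\|. \tag{7}$$

If $\rho\ge R$, the choice $\tilde F(x)=x$ satisfies (6).

Let $\rho<R$, let $\beta=1-\rho/R$, and let $\Omega_n$ be the volume of the unit ball of $\mathbb R^n$, with $\Omega_0=1$. For $\|x\|\le R$ and $\|p\|\le R-\rho$ define

$$\tilde F(x)=\frac1{\beta\,\Omega_n\rho^n}\int_{\|\xi\|<\rho}H(\beta x+\xi)\,d\xi,\qquad D(p)=\frac1{\Omega_n\rho^n}\int_{\|\xi\|<\rho}H'(p+\xi)\,d\xi .$$

Then $\tilde F'(x)=D(\beta x)$. Since $\|\beta x+\xi-x\|\le2\rho$, the first and third estimates in (6) follow from (7).

For the second, let $u$ be a unit vector and $s>0$, with $p$ and $p+su$ in $\bar U(0,R-\rho)$. For $\eta\perp u$ with $\|\eta\|<\rho$, put $l=(\rho^2-\|\eta\|^2)^{1/2}$. Integrating along lines parallel to $u$, we find

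$$D(p+su)-D(p)=\frac1{\Omega_n\rho^n}\int\!\!\int_0^s\big[H'(p+\eta+(t+l)u)-H'(p+\eta+(t-l)u)\big]\,dt\,d\eta .$$

The integrand has norm at most $2\kappa+2Ll$, and $\int2l\,d\eta=\Omega_n\rho^n$. Therefore

$$\operatorname{Lip}D\le L+\frac{2\Omega_{n-1}}{\Omega_n}\cdot\frac\kappa\rho .$$

The factor $2\Omega_{n-1}/\Omega_n$ equals $1$ for $n=1$. For $n\ge2$ it is at most $(2(n+1)/\pi)^{1/2}\le\sqrt n$, by the logarithmic convexity of the gamma function. ∎

To show that (6) is sharp we need two Gaussian inequalities. For a bounded set $\mathcal S\subset\mathbb R^N$ let

$$\operatorname{rad}\mathcal S=\sup_{y\in\mathcal S}\|y\|,\qquad \operatorname{wid}\mathcal S=\mathbb E\sup_{y\in\mathcal S}\langle g,y\rangle,$$

where $g$ is a standard Gaussian vector. If $W$ is an $N\times n$ matrix with independent standard normal entries, Chevet's inequality [12, Theorem 8.7.1] gives

$$\mathbb E\sup_{y\in\mathcal S}\|W^Ty\|\le C\big(\sqrt n\,\operatorname{rad}\mathcal S+\operatorname{wid}\mathcal S\big). \tag{8}$$

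If $\mathcal S$ is the image of a bounded set $\mathcal D\subset\mathbb R^d$ under a $\Lambda$-Lipschitz map, the Sudakov–Fernique inequality [12, Theorem 7.2.11] gives

$$\operatorname{wid}\mathcal S\le\Lambda\operatorname{wid}\mathcal D\le\Lambda\sqrt d\,\operatorname{rad}\mathcal D. \tag{9}$$

The next result is the heart of the paper. It produces a derivative that is Lipschitz up to an error of order $\delta$. An oscillation of that order, over distances $n^{-1/2}$, persists even if the derivative is changed by as much as $1/5$.

**Proposition 2.** *There are absolute constants $C_0\ge1$ and $\gamma_0>0$ with the following property. For every $n\ge1$ and $\delta\in(0,1]$ there is a $C^\infty$ map $P:\mathbb R^n\to\mathbb R^n$, vanishing for $\|x\|\le1/2$ and for $\|x\|\ge2$, such that*

(i) *$\|P'(x)\|\le C_0$ and $\|P'(x)-P'(y)\|\le C_0(\delta+\|x-y\|)$ for all $x,y$;*

(ii) *every continuous matrix function $T$ with $\|T(x)-P'(x)\|\le1/5$ on $\bar U(0,1)$ satisfies $\omega_T(n^{-1/2})\ge\gamma_0\delta$.*

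*Proof.* Put

$$N=\lceil n/\delta^2\rceil,\qquad \theta=(n/N)^{1/2},\qquad M=(N/n)^{1/6},$$

so that $\delta/\sqrt2\le\theta\le\delta$ and $M\ge1$. Let $V$ and $W$ be independent $N\times n$ standard Gaussian matrices, with rows $v_j$ and $w_j$. We consider the random Fourier sum (compare [9])

$$P_0(x)=\frac\theta n\sum_{j=1}^N\big(1-\cos\langle v_j,x\rangle\big)w_j,\qquad P_0'(x)=\frac\theta n\sum_{j=1}^N\sin\langle v_j,x\rangle\,w_jv_j^T .$$

*Step 1. Large and small coordinates.* We separate these in a way familiar from the theory of empirical processes [7]. On $\mathbb R^N$ consider the norm

$$\|y\|_*=\min\{n^{-1/2}|p|_2+N^{-1/8}|s|_8:\ y=p+s\}.$$

The unit ball of the dual norm has radius at most $n^{-1/2}$. Its width is $\mathbb E\|g\|_*\le N^{-1/8}\,\mathbb E|g|_8\le C$. By (8), $\mathbb E\sup_{\|h\|\le1}\|Vh\|_*\le C$. Hence, outside an event of probability $10^{-3}$, every $h\in\mathbb R^n$ admits a decomposition

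$$Vh=p+s,\qquad |p|_2\le C\sqrt n\,\|h\|,\qquad |s|_8\le CN^{1/8}\|h\|. \tag{10}$$

We then call $V$ *regular*. The same applies to $W$.

Let $V$ be regular and $\|h\|\le1$. Write $[y]$ for the vector obtained by truncating each coordinate of $y$ to $[-M,M]$. Since

$$\sum_j\min\{M,|p_j|\}^8\le M^6|p|_2^2\le CN,$$

we have

$$|[Vh]|_8\le CN^{1/8}. \tag{11}$$

Next,

$$\#\{j:|(Vh)_j|>M\}\le\frac{4|p|_2^2}{M^2}+\frac{2^8|s|_8^8}{M^8}\le\frac{Cn}{M^2}. \tag{12}$$

Finally, for any set $S$ of at most $Cn/M^2$ indices, Hölder's inequality gives

$$\Big(\sum_{j\in S}(Vh)_j^2\Big)^{1/2}\le|p|_2+(\#S)^{3/8}|s|_8\le C\sqrt n. \tag{13}$$

*Step 2. Increments of length $\theta$.* We claim that, outside an event of probability $3\cdot10^{-3}$,

$$\|P_0'(x+\theta u)-P_0'(x)\|\le C\theta\qquad\text{for all }\|x\|\le2,\ \|u\|\le1. \tag{14}$$

Let $f(\xi,\eta,\zeta)=(\sin(\xi+\theta\eta)-\sin\xi)\zeta$ act on vectors coordinatewise. On the set

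$$\mathcal D=\{(x,u,h):\ \|x\|\le2,\ \|u\|\le1,\ \|h\|\le1\}\subset\mathbb R^{3n}$$

define

$$y=f(Vx,Vu,Vh),\qquad \bar y=f(Vx,[Vu],[Vh]).$$

Then (14) says that $\|W^Ty\|\le Cn$ on $\mathcal D$.

Suppose that $V$ and $W$ are regular. By (12), the vector $y-\bar y$ is supported on a set $S$ of at most $Cn/M^2$ indices. Also $|y_j-\bar y_j|\le4|(Vh)_j|$. Applying (13) to both matrices, we obtain for $\|z\|\le1$

$$|\langle Wz,y-\bar y\rangle|\le4\sum_{j\in S}|(Wz)_j|\,|(Vh)_j|\le Cn. \tag{15}$$

To treat $\bar y$, fix a regular $V$ and leave $W$ random. We have

$$|\partial_\xi f|\le\theta|\eta\zeta|,\qquad|\partial_\eta f|\le\theta|\zeta|,\qquad|\partial_\zeta f|\le\theta|\eta| .$$

Thus, if one of $x,u,h$ receives an increment $d$ within $\mathcal D$, then $\bar y_j$ changes by at most $\theta|\psi_j(Vd)_j|$. Here $\psi$ is $[Vu]$, $[Vh]$ or their coordinatewise product. In each case $|\psi|_\infty\le M^2$, and $|\psi|_4\le CN^{1/4}$ by (11). Decomposing $Vd=p+s$ as in (10), and using $|s|_4\le N^{1/8}|s|_8$, we get

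$$\Big(\sum_j\psi_j^2(Vd)_j^2\Big)^{1/2}\le M^2|p|_2+|\psi|_4|s|_4\le C\sqrt N\,\|d\|.$$

So $\bar y$ is Lipschitz on $\mathcal D$ with constant $C\theta\sqrt N=C\sqrt n$, and it vanishes at the origin. Its range therefore has radius at most $C\sqrt n$ and, by (9), width at most $Cn$.

Now (8) gives $\mathbb E_W\sup_{\mathcal D}\|W^T\bar y\|\le Cn$. After a further event of probability $10^{-3}$ is removed, the supremum itself is at most $Cn$. Together with (15), this proves (14).

*Step 3. The derivative is not small.* Let $\sigma$ be the uniform probability measure on the unit sphere, and put

$$Q=\int\|P_0'(x)\|_{HS}^2\,d\sigma(x),$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. We have

$$\mathbb E_WQ=\frac1N\sum_j\|v_j\|^2\int\sin^2\langle v_j,x\rangle\,d\sigma(x),$$

and hence

$$\mathbb EQ=(n-1)\frac{1-e^{-2}}2+\frac{1+3e^{-2}}2\ge\frac{2n}5 .$$

For fixed $V$, the variable $Q$ is a nonnegative quadratic form in the entries of $W$, so $\mathbb E_WQ^2\le3(\mathbb E_WQ)^2$. It follows that $\mathbb EQ^2\le3\,\mathbb E\|v_1\|^4\le9n^2$. By the Paley–Zygmund inequality, the first of the estimates

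$$Q\ge\frac n5,\qquad \sum_j\|v_j\|\,\|w_j\|\le1000\,Nn \tag{16}$$

holds with probability at least $1/225$. By Markov's inequality, the second fails with probability at most $10^{-3}$. Since $4\cdot10^{-3}<1/225$, we can fix $V$ and $W$, with all $v_j\ne0$, for which both (14) and (16) hold.

*Step 4. Proof of* (i). Subdividing segments, we deduce from (14) that

$$\|P_0'(x)-P_0'(y)\|\le C(\delta+\|x-y\|)\quad\text{on }\bar U(0,2).$$

Since $P_0$ and $P_0'$ vanish at $0$, both are bounded by $C$ on this ball. Fix a $C^\infty$ function $\chi$ with support in $(1/2,2)$ that equals $1$ near $1$, and set

$$P(x)=\chi(\|x\|)P_0(x).$$

The first two derivatives of $\chi(\|x\|)$ are bounded independently of $n$, so the product rule gives (i) on $\bar U(0,2)$. The value of $P'$ does not change when its argument is projected onto this ball, and the projection is nonexpansive. Thus (i) holds everywhere.

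*Step 5. Proof of* (ii). On the unit sphere $P'=P_0'$, so $\|T-P_0'\|_{HS}\le\sqrt n/5$ there. By (16),

$$\int\langle T,P_0'\rangle_{HS}\,d\sigma\ge Q-\frac15\sqrt{nQ}\ge\frac Q2\ge\frac n{10}. \tag{17}$$

Write $\omega=\omega_T(n^{-1/2})$. Since the ball is convex, $\omega_T(t)\le(1+t\sqrt n)\,\omega$ for all $t\ge0$. Let $R_j$ be the reflection in the hyperplane $v_j^\perp$. It preserves $\sigma$, reverses the sign of $\sin\langle v_j,x\rangle$, and satisfies $\int\|x-R_jx\|\,d\sigma\le2/\sqrt n$. Therefore

$$\int\sin\langle v_j,x\rangle\,\langle T(x)v_j,w_j\rangle\,d\sigma=\frac12\int\sin\langle v_j,x\rangle\,\big\langle(T(x)-T(R_jx))v_j,w_j\big\rangle\,d\sigma\le\frac32\,\omega\,\|v_j\|\,\|w_j\|.$$

Summing over $j$ and using (16), we see that the left side of (17) is at most $1500\,\theta N\omega=1500\,n\omega/\theta$. Hence $\omega\ge\theta/15000$, which proves (ii). ∎

For $\lambda\ge3$, let $\Gamma_n(\lambda)$ be the infimum of the numbers $\Gamma$ with the following property: whenever (3)–(5) hold in $\mathbb R^n$ with $R,L,\kappa>0$, the operator $H$ has a splitting with

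$$\operatorname{Lip}\tilde G\le\lambda\kappa,\qquad\operatorname{Lip}\tilde F'\le\Gamma L .$$

The question of the introduction is answered as follows.

**Theorem 2.** (i) *There is an absolute constant $\gamma_1>0$ such that, for all $n\ge1$ and $\lambda\ge3$,*

$$\gamma_1\Big(1+\frac{\sqrt n}\lambda\Big)\le\Gamma_n(\lambda)\le1+\frac{6\sqrt n}\lambda .$$

(ii) *For every $c\in(0,1]$ there is a $C^\infty$ operator $H$ on the ball $\bar U(0,2)$ of $\ell_2$ that satisfies* (3)–(5) *with $L=C_0$, $b=c$ and $k=0$, and such that $\operatorname{Lip}\tilde G>1/5$ in every splitting with uniformly continuous $\tilde F'$.*

*Proof.* (i) The upper bound follows from Theorem 1 with $\rho=(\lambda-2)\kappa/(2L)$.

For the lower bound, take $P$ from Proposition 2 with $\delta=1/(5C_0\lambda)$. Let $R=2$, $F=H=I+P$, $G=0$ and $A=H'$. Then (3)–(5) hold with $L=C_0$, $b=c=C_0\delta$ and $k=0$, so that $\lambda\kappa=1/5$. If a splitting has $\operatorname{Lip}\tilde G\le1/5$, Proposition 2(ii) applies to $T=\tilde F'-I$ and yields $\operatorname{Lip}\tilde F'\ge\gamma_0\delta\sqrt n$. Hence

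$$\Gamma_n(\lambda)\ge\frac{\gamma_0}{5C_0^2}\cdot\frac{\sqrt n}\lambda .$$

It remains to check that $\Gamma_n(\lambda)\ge1$. Fix a unit vector $u$, and let $R=1$, $F(x)=H(x)=x+\frac12\langle x,u\rangle^2u$ and $A=H'$. The conditions hold with $L=1$, $k=0$ and any $c>0$. Comparing derivatives at $u$ and $-u$ shows that $\operatorname{Lip}\tilde G\le\lambda c$ forces $\operatorname{Lip}\tilde F'\ge1-\lambda c$. Now let $c\to0$.

(ii) Regard $\ell_2$ as the orthogonal sum of the spaces $\mathbb R^n$, $n\ge1$. Let $P_n$ be the maps of Proposition 2 for $\delta=c/C_0$, and define

$$P_\infty(x^{(1)},x^{(2)},\dots)=(P_1(x^{(1)}),P_2(x^{(2)}),\dots).$$

Each $P_n$ vanishes on $\bar U(0,1/2)$, so near any point only finitely many components are nonzero. Thus $P_\infty$ is of class $C^\infty$. Its derivative is block diagonal and satisfies the bounds of Proposition 2(i). We take $F=H=I+P_\infty$ and $A=H'$.

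Suppose that $T$ is continuous and $\|T-P_\infty'\|\le1/5$ on the unit ball. Restricting $T$ to the $n$-th summand and taking its $n$-th diagonal block, we get $\omega_T(n^{-1/2})\ge\gamma_0\delta$ for every $n$. So $T$ is not uniformly continuous. The choice $T=\tilde F'-I$ gives the assertion. ∎

The obstruction does not depend on admitting the additive constants $b$ and $c$. Both $P$ and $P_\infty$ vanish on $\bar U(0,1/2)$. The operators $H=I+P$ and $H=I+P_\infty$ therefore satisfy

$$\|H'(x)-I\|\le B_1(\|x\|),\qquad \|H'(y)-H'(x)\|\le B_2(\|x\|+\|y-x\|)-B_1(\|x\|),$$

with $B_1(r)=2C_0r$ and $B_2=(1+\delta)B_1$. These are the basic conditions (3), (4) of [1]. Equality of the two majorants would make $H'$ Lipschitz. In $\ell_2$, an arbitrarily small relative gap between them can already rule out every splitting with $\tilde F'$ uniformly continuous and $\operatorname{Lip}\tilde G\le1/5$.

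## 3. Applications

We now compare what the two convergence theories guarantee for the same equation. Let $a=\|H(0)\|>0$ and

$$\alpha(r)=a-(1-b-\kappa)r+\tfrac12Lr^2 .$$

Suppose that (3)–(5) hold and $\alpha(R)<0$. By [4], iteration (2) is majorized by the sequence

$$t_0=0,\qquad t_{m+1}=t_m+\frac{\alpha(t_m)}{1-b-Lt_m}.$$

This sequence tends to the smallest zero $t^*$ of $\alpha$, with asymptotic error ratio

$$q=\frac{\kappa}{1-b-Lt^*}. \tag{18}$$

The theorem of Zabrejko and Nguen [14] concerns a splitting on a ball $\bar U(0,R')$, $R'\le R$, for which $J=\tilde F'(0)^{-1}$ exists. It requires that, for $x,y\in\bar U(0,r)$ and $r\le R'$,

$$\|J(\tilde F'(x)-\tilde F'(y))\|\le\ell(r)\|x-y\|,\qquad\|J(\tilde G(x)-\tilde G(y))\|\le e(r)\|x-y\|,$$

where $\ell$ and $e$ are nonnegative, continuous and nondecreasing. Put

$$w(r)=\int_0^r\ell(s)\,ds,\qquad\tilde\alpha(r)=\|JH(0)\|-r+\int_0^r(w(s)+e(s))\,ds .$$

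We call these data *admissible* if $\tilde\alpha$ has a smallest zero $t\in[0,R']$ and $w(t)<1$. Zincenko's iteration is then majorized by $t_{m+1}=t_m+\tilde\alpha(t_m)/(1-w(t_m))$, whose asymptotic error ratio is

$$\tilde q=\frac{e(t)}{1-w(t)}. \tag{19}$$

Admissible data exist whenever $\alpha(R)<0$. Indeed, the chord splitting $\tilde F(x)=x$ allows $\ell=0$ and $e(r)=\kappa+Lr$, which gives $\tilde\alpha\le\alpha$. So conditions (3)–(5) cover no additional equations once the splitting is free, and any advantage they have must lie in the error bounds.

To measure this advantage, consider for $0<\kappa\le1/20$ the equations satisfying (3)–(5) with

$$R=1,\qquad 0<a\le\tfrac14,\qquad L=\tfrac1{10},\qquad b\le\tfrac1{20},\qquad c+k\le\kappa. \tag{20}$$

For all of them $\alpha(1)<0$, and (18) gives $q\le1.2\,\kappa$. Let $\tilde q(H)$ be the infimum of (19) over all admissible splittings and majorants. Let $q_n(\kappa)$ and $q_\infty(\kappa)$ be the suprema of $\tilde q(H)$ over the equations (20) in $\mathbb R^n$ and in $\ell_2$, respectively.

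**Theorem 3.** *There is an absolute constant $\gamma_2>0$ such that, for all $n\ge1$ and $0<\kappa\le1/20$,*

$$\gamma_2\min\{1,\sqrt n\,\kappa\}\le q_n(\kappa)\le7\min\{1,\sqrt n\,\kappa\}$$

*and*

$$q_\infty(\kappa)\ge\gamma_2 .$$

*Proof.* We start with the upper bound. The chord splitting gives $\tilde q\le0.15$, which suffices if $\sqrt n\,\kappa>1/10$. Otherwise apply Theorem 1 with $\rho=10\sqrt n\,\kappa\le1$. We obtain

$$\operatorname{Lip}\tilde G\le k':=\min\{0.3,\ 4\sqrt n\,\kappa\},\qquad\operatorname{Lip}\tilde F'\le0.2,\qquad\|J\|\le1/0.85 .$$

With $\ell=0.2/0.85$ and $e=k'/0.85$ we have $w(1)<1$ and $\tilde\alpha(1)\le0.65/0.85-1<0$. The data are thus admissible, and $\tilde q\le k'/0.65\le7\sqrt n\,\kappa$.

For the lower bounds we use smooth operators $H$ with $H'(0)=I$ and $\|H(0)\|=1/4$. It is enough to consider admissible data with $\tilde q<1/2$. For such data,

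$$\|J-I\|=\|J\tilde G'(0)\|\le e(t)\le\tilde q<\tfrac12 .$$

Hence $\|J^{-1}\|\le2$ and $t\ge\|JH(0)\|\ge1/8$. It follows that $\frac1{16}\ell(\frac1{16})\le w(\frac18)<1$, and so

$$\operatorname{Lip}\tilde F'\le32,\qquad\operatorname{Lip}\tilde G\le2\tilde q\qquad\text{on }\bar U(0,1/16). \tag{21}$$

Fix a unit vector $u$, and put $\varepsilon=1/(10C_0)$ and $K=33/(\varepsilon\gamma_0)$.

Suppose first that $n\ge K^2$. Take $P$ from Proposition 2 with $\delta=K/\sqrt n$, and let

$$H(x)=x-\tfrac14u+\varepsilon\mu^2P(x/\mu),\qquad\mu=\min\Big\{\frac1{32},\frac{10\kappa}\delta\Big\}. \tag{22}$$

With $F=H$ and $A=H'$, conditions (20) hold with $b=c=\mu\delta/10$ and $k=0$. By (21), the function

$$T(x)=\frac{\tilde F'(\mu x)-I}{\varepsilon\mu}$$

satisfies $\operatorname{Lip}T\le32/\varepsilon$ and $\|T-P'\|\le2\tilde q/(\varepsilon\mu)$ on the unit ball. If $\tilde q\le\varepsilon\mu/10$, Proposition 2(ii) gives $32/\varepsilon\ge\gamma_0K=33/\varepsilon$, which is false. Therefore

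$$\tilde q(H)\ge\frac{\varepsilon\mu}{10}=\varepsilon\min\Big\{\frac1{320},\frac{\sqrt n\,\kappa}K\Big\}.$$

Suppose next that $n<K^2$. Let $\nu=32\pi/\kappa$ and

$$F(x)=x-\tfrac14u,\qquad G(x)=\frac\kappa\nu\big(1-\cos(\nu\langle x,u\rangle)\big)u,\qquad A=I.$$

Then (20) holds with $b=c=0$ and $k=\kappa$. The derivative $H'$ changes by $\kappa$ between $0$ and $\pi u/(2\nu)$, so (21) gives $\kappa\le4\tilde q+\kappa/2$. Hence

$$\tilde q(H)\ge\frac\kappa8\ge\frac{\sqrt n\,\kappa}{8K}.$$

Finally, in $\ell_2$ we use (22) with $P_\infty$ in place of $P$ and with $\delta=\kappa$, so that $\mu=1/32$. The function $T$ is again Lipschitz. By the proof of Theorem 2(ii), it cannot stay within $1/5$ of $P_\infty'$ on the unit ball. Thus $\tilde q(H)\ge\varepsilon/320$. ∎

Theorem 3 concerns the ratios that the majorants certify from the initial point, and a particular iteration may converge faster than its majorant. For example, let $n\ge400$ and $\kappa=n^{-1/2}$. For equation (22), conditions (3)–(5) certify a ratio of at most $1.2\,n^{-1/2}$. No splitting of that equation allows the Zabrejko–Nguen theorem to certify a ratio below the absolute constant $\gamma_2$.
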